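# Statistical Limits of Using the Shapley Value for Sensor Anomaly Localization with Nearly Independent Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Blum proved that, for independent sensors and optimum classifiers, an anomaly test based on the Shapley value is identical to a test based on one term of the Shapley sum. We determine how far independence can be relaxed for Gaussian sensors. Suppose $k$ sensors receive the same constant attack and the correlation matrix is within $\delta$ of the identity in spectral norm. The Shapley test is asymptotically guaranteed to do as well as the single-term test if and only if $k\delta^2\to0$. Past this point its worst-case relative efficiency falls in steps, through the values $2/3,\,1/2,\,2/5,\ldots$. For $\delta=k^{-\alpha}$, with $1/(2\alpha)$ not an integer, the limit is exactly $2/(2+\lfloor 1/(2\alpha)\rfloor)$. For every fixed $\delta$ the efficiency is of order $1/\ln k$.

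We construct networks whose divergence from independence tends to zero under both classes, and in which the single-term error tends to zero while the Shapley error tends to $1/2$. We also find how many sensors can be affected, the sharp constant $2/(1+\sqrt k)$ for attacks of unequal sizes, and the corresponding steps for every semivalue.

**Index Terms:** Shapley value, anomaly localization, weak dependence, relative efficiency, Legendre polynomials

## I. Introduction

Once a sensor network is under attack, its operator needs to know which readings to distrust. One proposal is to score each sensor by its Shapley value. For observations $x_1,\ldots,x_N$ and $\mathcal N=\{1,\ldots,N\}$, the score of sensor $i$ is

$$
\phi(x_i)=\sum_{S\subseteq\mathcal N\setminus\{i\}}\frac{|S|!\,(N-|S|-1)!}{N!}\big(v(S\cup\{i\})-v(S)\big).\tag{1}
$$

Following Fang and Blum [1], we use the optimum classifiers

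$$
v(S)=\ln\frac{f(\mathbf x_S|C_1)}{f(\mathbf x_S|C_0)},\qquad v(\emptyset)=0,
$$

where $C_0$ is the unattacked class and $C_1$ is the attacked class. One test compares $\phi(x_i)$ to a threshold, and the other compares $v(i)$ to a threshold. Their error probabilities with optimized thresholds are $P_{e,\phi}$ and $P_{e,v}$.

Theorem III.1 of [1] shows that the two tests coincide when the sensors are independent under both classes, however many sensors are attacked. Real sensors are rarely exactly independent. One would therefore like an approximate version of the theorem, saying that weak dependence costs the Shapley test little. We find exactly when such a version holds for Gaussian data, and how much is lost when it does not.

We say that the Shapley test has *efficiency* $\eta$ if it performs like the $v(i)$ test facing an attack $\eta$ times as large. Let $k$ sensors receive the same attack, and let all eigenvalues of the correlation matrix lie within $\delta$ of one. Our main result is that

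$$
\text{worst-case efficiency}\ \longrightarrow\ \frac{2}{m+2}\qquad\text{when}\quad \delta^{-2m}\ll k\ll\delta^{-2m-2},\quad m=0,1,2,\ldots
$$

The steps have a simple origin. If a fraction $p$ of the other sensors is placed in $S$, the part of the attack at sensor $i$ that they leave unexplained is, on average, a function of $p$. In the range above, this function is close to a polynomial of degree $m$ that equals one at $p=0$. Conversely, we show that every such polynomial is approximately produced by some network. The worst case is then an extremal problem for polynomials, which can be solved exactly.

## II. Literature Review

### A. Shapley Value in Sensor Anomaly Localization

The closest work is [1]. Besides the theorem for independent sensors, it compares the tests for two dependent sensors, one of which is attacked. An earlier paper [2] proved the equivalence under independence for classifiers built from unattacked data only, and gave a numerical two-sensor example with false alarms. Neither paper bounds the loss for more than two dependent sensors.

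### B. Shapley Value with Dependent Gaussian Features

Owen and Prieur [3] computed Shapley effects for linear functions of Gaussian inputs. The quantity $\mu$ in Theorem III.1 below is such an effect. Iooss and Prieur [4] studied the influence of correlation in small Gaussian models. Kwon and Zou [5] computed marginal contributions for independent equicorrelated clusters, showed by example that the Shapley weights can rank features poorly, and proposed other weights. These papers do not study the error probability of a test.

### C. Theoretical Analysis of the Shapley Value

Bilodeau et al. [6] proved that attribution methods can be no better than guessing for inferring the behavior of a model from a sufficiently rich class. Teneggi et al. [7] related the terms of the Shapley sum to conditional independence tests. In our setting the classifiers are known, linear and optimum, and the loss comes only from weak dependence.

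We borrow several classical tools. These are the integral form of (1) [8], semivalues [9], reproducing kernels and Christoffel functions [10], A. A. Markov's inequality [11], and Buzano's inequality [12]. Averaging a low-degree function of a set into a one-variable polynomial is the symmetrization idea of Minsky and Papert [13]. To our knowledge, the efficiency bounds and the networks attaining them are new.

## III. Analytical Results

We make the following assumptions throughout.

1. The data follow $\mathbf x\sim \mathsf N(\mathbf 0,\Sigma)$ under $C_0$ and $\mathbf x\sim \mathsf N(\mathbf a,\Sigma)$ under $C_1$, with $\Sigma$ positive definite. Sensor $j$ is *attacked* if $a_j\ne0$. The tested sensor $i$ has $a_i\neq 0$.
2. We have $\Sigma=I+R$, where $R$ has zero diagonal. This loses no generality, since rescaling a sensor changes no likelihood ratio.
3. The classes are equally likely.

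We write $\|R\|$ for the spectral norm and $Q$ for the standard Gaussian tail function. Thus $P_{e,v}=Q(|a_i|/2)$.

Draw $p$ uniformly from $[0,1]$, and put each $j\ne i$ in $S$ independently with probability $p$. The probability of a given $S$ is then its weight in (1) [8]. The symbol $E$ always denotes expectation over $(p,S)$, and $E_p$ denotes expectation given $p$. We put $\|Y\|_2=(EY^2)^{1/2}$. Variances and covariances refer to the sensor noise.

### A. Error Probability and Independent Sensors

For $S\subseteq\mathcal N\setminus\{i\}$ define

$$
b_S=a_i-\Sigma_{iS}\Sigma_{SS}^{-1}\mathbf a_S,\qquad \sigma_S^2=1-\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Si},
$$

with $b_\emptyset=a_i$ and $\sigma_\emptyset=1$. Let

$$
\beta=Eb_S,\qquad q=Eb_S^2,\qquad \mu=E[b_S^2/\sigma_S^2].
$$

The first theorem shows that, under weak dependence, the efficiency is governed by $q/|\beta|$.

**Theorem III.1.** *The statistic $\phi(x_i)$ is Gaussian, with mean $-\mu/2$ under $C_0$, mean $\mu/2$ under $C_1$, and a common variance $V$. Hence*

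$$
P_{e,\phi}=Q(\eta_i|a_i|/2),\qquad \eta_i:=\frac{\mu}{|a_i|\sqrt V}.
$$

*We always have $\sqrt V\le E[|b_S|/\sigma_S]$. If $\|R\|\le\delta<1$, then*

$$
\frac{q}{\sqrt{\beta^2+\delta^2q}}\ \le\ |a_i|\,\eta_i\ \le\ \frac{q}{(1-\delta^2)|\beta|}.\tag{2}
$$

*Proof.* The residual $r_S=x_i-\Sigma_{iS}\Sigma_{SS}^{-1}\mathbf x_S$ is independent of $\mathbf x_S$ under both classes. It has variance $\sigma_S^2$, and its mean is $0$ under $C_0$ and $b_S$ under $C_1$. Therefore $v(S\cup\{i\})-v(S)=(b_Sr_S-b_S^2/2)/\sigma_S^2$, and

$$
\phi(x_i)=E[b_Sr_S/\sigma_S^2]-\mu/2.
$$

This gives the stated distributions. Here $\mu\ge a_i^2/N>0$, so the statistic is not constant and $V>0$. The optimum threshold is zero, which gives $P_{e,\phi}$. The triangle inequality for standard deviations gives the bound on $\sqrt V$.

Let $T=S\cup\{i\}$. For $|t|\le\delta$ we have $(1+t)^{-1}\le(1-t)/(1-\delta^2)$. Applying this to $R_{TT}$ and using $R_{ii}=0$ yields

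$$
\sigma_S^{-2}=\big((I+R_{TT})^{-1}\big)_{ii}\le(1-\delta^2)^{-1}.
$$

Thus $q\le\mu\le q/(1-\delta^2)$.

Since $\operatorname{Cov}(r_S,x_i)=\sigma_S^2$, the variable $y_S=r_S/\sigma_S^2-x_i$ is uncorrelated with $x_i$. Its variance is $(1-\sigma_S^2)/\sigma_S^2\le\delta^2/\sigma_S^2$. Hence $V=\beta^2+\operatorname{Var}(E[b_Sy_S])$, and convexity of the variance gives $\beta^2\le V\le\beta^2+\delta^2\mu$. Since $\mu/\sqrt{\beta^2+\delta^2\mu}$ increases with $\mu$, (2) follows. ∎

For independent sensors $b_S=a_i$, so $\eta_i=1$, in agreement with [1]. We will use two further observations.

- Multiplying $\mathbf a$ by a nonzero constant does not change $\eta_i$. We may therefore take $a_i=1$.
- Adding sensors that are independent of the existing ones does not change $\phi(x_i)$, whether or not they are attacked. We call this *padding*.

### B. Dependent Sensors with Attacks of Arbitrary Sizes

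If the attack sizes are unrestricted, arbitrarily weak dependence is as harmful as arbitrary dependence.

**Theorem III.2.** *If $k$ sensors are attacked, then for every $\Sigma$,*

$$
\eta_i\ge\frac{2}{1+\sqrt k}.
$$

*For every $N\ge k$ and $\delta>0$, this constant is the infimum of $\eta_i$ over such attacks and over $\|R\|\le\delta$.*

*Proof.* Take $a_i=1$, and put $u_S=|b_S|/\sigma_S$ and $t=1/(1+\sqrt k)$. With probability $\int_0^1(1-p)^{k-1}dp=1/k$, the set $S$ contains no attacked sensor. In that case $u_S\ge1$. Consequently

$$
E(u_S-t)^2\ge(1-t)^2/k=t^2,
$$

which says $Eu_S^2\ge2t\,Eu_S$. Theorem III.1 gives $\eta_i\ge Eu_S^2/Eu_S\ge2t$.

For sharpness, padding lets us take $N=k$. For $0<\rho<1$ let

$$
\Sigma_{jl}=\rho^{|j-l|},\qquad a_1=1,\qquad a_j=(1-t)\rho^{1-j}\quad(j\ge2).
$$

Row sums give $\|R\|\le2\rho/(1-\rho)$. The noise is a Markov chain, so for $i=1$ and nonempty $S$ with least element $j$ we have $b_S=1-\rho^{j-1}a_j=t$. Hence $E(b_S-t)^2=(1-t)^2/k=t^2$, that is, $q=2t\beta$. By (2), $\eta_1\to2t$ as $\rho\to0$. ∎

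For $k=1$ the theorem gives $P_{e,\phi}\le P_{e,v}$. This conflicts with part 2 of Theorem III.6 in [1], which asserts the opposite for two sensors with $\rho$ near $-1$. That proof treats the coefficient $A\rho/(2(1-\rho^2)\sigma^2)$ as positive when $A>0$ and $\rho<0$. In fact, replacing the unattacked $x_2$ by $-x_2$ reverses the sign of $\rho$ and changes neither test. We do not use that assertion.

### C. Nearly Independent Sensors with Equal Attacks

The last example needs attacks of very different sizes. From now on, the same constant $A$ is added to exactly $k$ sensors. For $0<\delta<1$ define

$$
\eta^*(k,\delta)=\inf\{\eta_i:\ N\ge k,\ \|R\|\le\delta,\ i\text{ attacked}\}.
$$

Our lower bounds hold for all $N$, and our examples have $N=k$. By padding, the results also hold for any prescribed $N\ge k$. In the proofs $A=1$, so $\|\mathbf a\|=\sqrt k$.

We use the shifted Legendre polynomials [10],

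$$
\Lambda_j(p)=\sum_{l=0}^j(-1)^l\binom jl\binom{j+l}{l}p^l.
$$

They are orthogonal on $[0,1]$, with $\int_0^1\Lambda_j^2=1/(2j+1)$ and $\Lambda_j(0)=1$. Therefore $L_m=\sum_{j=0}^m(2j+1)\Lambda_j$ satisfies

$$
\int_0^1L_mF=F(0)\ \text{ if }\deg F\le m,\qquad\int_0^1L_m=1,\qquad\int_0^1L_m^2=(m+1)^2.\tag{3}
$$

#### 1) A lower bound for every network

**Theorem III.3.** *Let $\|R\|\le\delta<1$ and let $m\ge0$ be an integer. There are numbers $\varepsilon_i\ge0$, one for each attacked sensor, such that*

$$
\eta_i\ge\frac{2}{m+2}\cdot\frac{1-(m+1)\varepsilon_i}{\sqrt{1+4\delta^2}},\tag{4}
$$

$$
\varepsilon_i\le\frac{\sqrt k\,\delta^{m+1}}{1-\delta},\qquad\sum_i\varepsilon_i^2\le\frac{(2m+3)^2\,k\,\delta^{2m+2}}{(1-\delta)^4}.\tag{5}
$$

*Proof.* Let $D$ be the diagonal matrix whose entries are the indicators of membership in $S$. Expanding $(I+R_{SS})^{-1}$ in a geometric series gives

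$$
b_S=1+\sum_{l\ge1}(-1)^lh_{l,i},\qquad h_{l,i}=\big((RD)^l\mathbf a\big)_i.
$$

Let $e_S$ be the sum of the terms with $l>m$, and put $\varepsilon_i=\|e_S\|_2$. Since $|h_{l,i}|\le\sqrt k\,\delta^l$, the first bound in (5) holds.

Each $h_{l,i}$ is a linear combination of products of $l$ indicators, possibly repeated. So $E_ph_{l,i}$ is a polynomial of degree at most $l$ with no constant term. It follows that $E_p[b_S-e_S]$ has degree at most $m$ and equals one at $p=0$. By (3) and the Cauchy–Schwarz inequality,

$$
E[b_SL_m(p)]=1+E[e_SL_m(p)]\ge c:=1-(m+1)\varepsilon_i.
$$

We may assume $c>0$, since otherwise (4) is trivial.

Put $U=L_m(p)/(m+1)$, so that $EU^2=1$ and $EU=1/(m+1)$. Cauchy–Schwarz gives $q\ge c^2/(m+1)^2$. It also gives the following case of Buzano's inequality:

$$
\begin{aligned}
\frac{c\,|\beta|}{m+1}\le\big|Eb_S\cdot E[b_SU]\big|
&=\tfrac14\Big|\big(E[b_S(1+U)]\big)^2-\big(E[b_S(1-U)]\big)^2\Big|\\
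&\le\frac q4\max_\pm E(1\pm U)^2=\frac{q\,(m+2)}{2(m+1)}.
\end{aligned}
$$

By (2),

$$
\eta_i^{-2}\le\frac{\beta^2}{q^2}+\frac{\delta^2}{q}\le\frac{(m+2)^2}{4c^2}+\frac{\delta^2(m+1)^2}{c^2}\le\frac{(m+2)^2(1+4\delta^2)}{4c^2},
$$

which proves (4).

For the second bound in (5), let all $N$ diagonal entries of $D$ be independent Bernoulli($p$) variables. Conditioning on $D_{ii}=0$ in the $i$th coordinate gives

$$
H_l(p):=E_p\|(I-D)(RD)^l\mathbf a\|^2=(1-p)\sum_{i=1}^NE_ph_{l,i}^2.
$$

The polynomial $H_l$ has degree at most $2l+1$, takes values in $[0,k\delta^{2l}]$ on $[0,1]$, and vanishes at $p=1$.

Markov's inequality [11] implies that a polynomial of degree at most $d$ mapping $[0,1]$ into $[0,h]$ has derivative at most $d^2h$ in absolute value on $[0,1]$. Hence $H_l(p)\le(1-p)(2l+1)^2k\delta^{2l}$, and so $\sum_iEh_{l,i}^2\le(2l+1)^2k\delta^{2l}$. The triangle inequality now yields

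$$
\Big(\sum_i\varepsilon_i^2\Big)^{1/2}\le\sqrt k\sum_{l>m}(2l+1)\delta^l\le\frac{(2m+3)\sqrt k\,\delta^{m+1}}{(1-\delta)^2}.\qquad∎
$$

#### 2) Networks that attain the bound

Next we show that any polynomial equal to one at zero can be imitated by $b_S$. The network consists of the tested sensor and $2m$ equicorrelated clusters.

**Theorem III.4.** *Let $m\ge1$, $G\ge1$ and $0<\delta<1$. Let*

$$
F(p)=1-\sum_{l=0}^{m-1}g_lp^{l+1},\qquad\sum_l|g_l|\le G^m.
$$

*There is a network of at most $(160G)^{4m}\delta^{-2m}$ sensors, all with $a_j=1$, such that $\|R\|\le\delta$, $\operatorname{tr}R^2\le m\delta^2$, and, for sensor 1,*

$$
\big(E_p(b_S-F(p))^2\big)^{1/2}\le2^{-m}\delta\qquad\text{for all }p\in[0,1].\tag{6}
$$

*Proof.* Put $M=2m$, $\lambda=\delta/(128G)$, and $\lambda_j=j\lambda/M$ for $1\le j\le M$.

We first approximate $F$ by a rational function. The Lagrange polynomials for the nodes $j/M$ are

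$$
\ell_j(t)=\prod_{1\le s\le M,\ s\ne j}\frac{Mt-s}{j-s}=\sum_{l=0}^{M-1}\ell_{jl}t^l.
$$

For $0\le r<M$, interpolating $t^r$ shows that $\sum_j(j/M)^r\ell_{jl}$ equals one if $r=l$ and zero otherwise. Define

$$
\gamma_j=\sum_{l=0}^{m-1}g_l(-\lambda)^{-l}\ell_{jl}.
$$

Then

$$
\sum_j\gamma_j(-\lambda_j)^r=\begin{cases}g_r,&0\le r<m,\\0,&m\le r<M.\end{cases}\tag{7}
$$

For each $l$,

$$
\sum_j|\ell_{jl}|\le\sum_j\frac{\prod_{s\ne j}(M+s)}{(j-1)!\,(M-j)!}\le\frac{(2M)!}{(M+1)!}\cdot\frac{2^{M-1}}{(M-1)!}\le8^M.
$$

Therefore

$$
\sum_j|\gamma_j|\le\Gamma:=(64G)^m\lambda^{1-m}=(\delta/2)^m\lambda^{1-2m}.
$$

For $p\in[0,1]$, the first $M$ terms of the geometric series for $1/(1+\lambda_jp)$ leave a remainder of at most $\lambda^M$. By (7),

$$
\Big|1-\sum_j\frac{\gamma_jp}{1+\lambda_jp}-F(p)\Big|\le\Gamma\lambda^{2m}=(\delta/2)^m\lambda\le2^{-m-1}\delta.\tag{8}
$$

We now build the network. Let

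$$
n=\big\lceil(2^m\Gamma/\delta)^2\big\rceil=\big\lceil(128G)^{4m-2}\delta^{-2m}\big\rceil.
$$

Take sensor 1 and $M$ clusters of $n$ sensors each. The total number of sensors is

$$
1+2mn\le5m(128G)^{4m-2}\delta^{-2m}\le(160G)^{4m}\delta^{-2m}.
$$

Choose the correlations as follows.

- Two sensors in cluster $j$ have correlation $\lambda_j/(n+\lambda_j)$.
- Sensor 1 has correlation $\gamma_j/(n+\lambda_j)$ with each sensor in cluster $j$.
- Sensors in different clusters are uncorrelated.

The part of $R$ inside the clusters has norm at most $\lambda$. The part in the first row and column has norm at most $\Gamma/\sqrt n\le\delta/2$. Thus $\|R\|\le\delta$, and $I+R$ is a valid correlation matrix. Summing squared entries gives $\operatorname{tr}R^2\le M\lambda^2+\delta^2/2\le m\delta^2$.

Suppose $S$ contains $s_j$ sensors of cluster $j$, and put $\hat p_j=s_j/n$. The matrix $\Sigma_{SS}$ is block diagonal. The all-ones vector is an eigenvector of its $j$th block, with eigenvalue $(n+s_j\lambda_j)/(n+\lambda_j)$. Hence

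$$
b_S=1-\sum_j\frac{\gamma_j\hat p_j}{1+\lambda_j\hat p_j}.
$$

The map $t\mapsto t/(1+\lambda_jt)$ is 1-Lipschitz on $[0,1]$, and $E_p(\hat p_j-p)^2\le1/(4n)$. Replacing every $\hat p_j$ by $p$ therefore causes a root mean square error of at most $\Gamma/(2\sqrt n)\le2^{-m-1}\delta$. Together with (8), this proves (6). ∎

We apply the construction to the polynomial that gives equality in Buzano's inequality.

**Theorem III.5.** *Let $B=10^6$, $m\ge1$ and $0<\delta<1$. For every $k$ there is a network of $k$ equally attacked sensors, with $\|R\|\le\delta$, in which at least $\lfloor k(\delta/B)^{2m}\rfloor$ sensors satisfy*

$$
\eta_i\le\frac{2}{m+2}\cdot\frac{1+\delta}{(1-\delta)^2}.\tag{9}
$$

*Proof.* Let

$$
F_m=\frac{1}{m+2}\Big(1+\frac{L_m}{m+1}\Big).
$$

This is a convex combination of $\Lambda_0,\ldots,\Lambda_m$. So $F_m(0)=1$, and the absolute values of its coefficients sum to at most $\max_{j\le m}\sum_l\binom jl2^{j+l}=6^m$. By (3),

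$$
\int_0^1F_m=\frac1{m+1},\qquad\int_0^1F_m^2=\frac{2}{(m+1)(m+2)}.
$$

Theorem III.4 with $G=6$ gives a network of at most $(B/\delta)^{2m}$ sensors in which $\|b_S-F_m(p)\|_2\le2^{-m}\delta\le\delta/(m+1)$. Since $\|F_m\|_2\ge1/(m+1)$, we obtain

$$
\beta\ge\frac{1-\delta}{m+1},\qquad q\le\frac{2(1+\delta)^2}{(m+1)(m+2)}.
$$

Now (2) gives (9) for sensor 1. Take $\lfloor k(\delta/B)^{2m}\rfloor$ independent copies of this network, and pad with attacked sensors to reach $k$. ∎

#### 3) Comparing the Shapley and $v(i)$ tests

Combining the bounds gives the main result.

**Theorem III.6.** *Consider any sequence of pairs $(k,\delta)$ with $k\ge2$ and $0<\delta<1$.*

1. *We have $\eta^*(k,\delta)\to1$ if and only if $k\delta^2\to0$.*
2. *If $k\delta^{2m}\to\infty$ and $k\delta^{2m+2}\to0$ for a fixed integer $m\ge0$, then*
$$\eta^*(k,\delta)\to\frac{2}{m+2}.$$
3. *If $\delta\to0$ and $\ln k/\ln(1/\delta)\to\infty$, then*
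$$\eta^*(k,\delta)=(4+o(1))\,\frac{\ln(1/\delta)}{\ln k}.$$
4. *If $\delta$ is fixed and $k\to\infty$, then $\eta^*(k,\delta)=\Theta(1/\ln k)$.*

*Proof.* For part 1, independent sensors show that $\eta^*\le1$. If $k\delta^2\to0$, Theorem III.3 with $m=0$ gives $\eta^*\to1$.

For the converse, let $n=k-1$ and $c=\min(\delta\sqrt n,1/6)$. Let sensor 1 have correlation $c/n$ with each of $n$ mutually independent attacked sensors. Then $\|R\|=c/\sqrt n\le\delta$ and $b_S=1-c|S|/n$. Since $|S|$ is uniform on $\{0,\ldots,n\}$,

$$
\beta=1-\frac c2,\qquad q=1-c+c^2\,\frac{2n+1}{6n}.\tag{10}
$$

Using $\|R\|\le c$ in (2) gives

$$
\eta_1\le\frac{1-c+c^2/2}{(1-c^2)(1-c/2)}\le1-\frac c4.
$$

The last step holds because $(1-c^2)(1-c/2)(1-c/4)\ge1-3c/4-c^2$ and $c\le1/6$. So $\eta^*\to1$ forces $c\to0$, and hence $k\delta^2\to0$.

In part 2 the hypotheses imply $\delta\to0$. Theorem III.3 gives the lower bound. Theorem III.5 gives the upper bound for $m\ge1$, and $\eta^*\le1$ gives it for $m=0$.

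For parts 3 and 4, put $s=\ln k/(2\ln(1/\delta))$. Then $s\to\infty$ and $\sqrt k=\delta^{-s}$. Theorem III.3 with $m=\lceil s+\sqrt s\rceil$ has

$$
(m+1)\varepsilon_i\le\frac{(m+1)\,\delta^{\sqrt s}}{1-\delta}\to0.
$$

Theorem III.5 with $m=\lfloor\ln k/(2\ln(B/\delta))\rfloor$ provides at least one sensor satisfying (9). Together they give

$$
\frac{4-o(1)}{\sqrt{1+4\delta^2}}\cdot\frac{\ln(1/\delta)}{\ln k}\ \le\ \eta^*(k,\delta)\ \le\ \frac{4(1+\delta)}{(1-\delta)^2}\cdot\frac{\ln(B/\delta)}{\ln k}.
$$

Both parts follow. ∎

The same bounds show how many sensors can fall to each step.

**Theorem III.7.** *Let $m\ge1$ and $2/(m+2)<\theta<2/(m+1)$. There are $\delta_0>0$ and $C<\infty$, depending only on $\theta$, with the following property. For all $k$ and $0<\delta\le\delta_0$, the largest possible number of attacked sensors with $\eta_i\le\theta$, over networks with $\|R\|\le\delta$, lies between $\lfloor B^{-2m}k\delta^{2m}\rfloor$ and $Ck\delta^{2m}$.*

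*Proof.* For small $\delta$, the right side of (9) is below $\theta$. This gives the lower bound.

For the upper bound, apply Theorem III.3 with $m-1$ in place of $m$. If $\eta_i\le\theta$, then

$$
m\varepsilon_i\ge1-\tfrac12\theta(m+1)\sqrt{1+4\delta^2}.
$$

For small $\delta$, the right side exceeds a positive constant depending only on $\theta$. The second bound in (5) then limits the number of such sensors to $Ck\delta^{2m}$. ∎

In particular, the equivalence proved in [1] has no counterpart that assumes only that the distributions are close to independent ones.

**Theorem III.8.** *There is a sequence of networks, with the same constant attack at every sensor, for which the following hold. Under each class, the Kullback–Leibler divergence of the joint distribution from the product of its marginals tends to zero. At sensor 1,*

$$
P_{e,v}\to0\qquad\text{and}\qquad P_{e,\phi}\to\tfrac12.
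$$

*Proof.* For $m\ge2$, take the network of Theorem III.4 with $F=F_m$, $G=6$ and $\delta=1/m$. Scale the attack to $A=\sqrt m$.

The eigenvalues $t_j$ of $R$ lie in $[-1/2,1/2]$. Under either class the divergence is

$$
\tfrac12\sum_j\big(t_j-\ln(1+t_j)\big)\le\tfrac12\operatorname{tr}R^2\le\frac1{2m}.
$$

We have $P_{e,v}=Q(\sqrt m/2)\to0$. By (9), $\eta_1=O(1/m)$, so $P_{e,\phi}=Q(\eta_1\sqrt m/2)\to1/2$. ∎

No other processing of $\phi(x_1)$ can help here. By Theorem III.1, thresholding is already the optimum test based on that statistic.

### D. Other Weightings of the Marginal Contributions

One may try to avoid the loss by changing the weights in (1). A *semivalue* [9] draws $p$ from a fixed probability measure $\nu$ on $[0,1]$ instead of the uniform one. Let $\eta_\nu^*(k,\delta)$ be its worst-case efficiency. The proof of Theorem III.1 applies whenever $\mu>0$. If $\mu=0$, the statistic vanishes and we set $\eta_i=0$. Define $K_m\in[1,\infty]$ by

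$$
\frac1{K_m}=\min\Big\{\int F^2\,d\nu:\ \deg F\le m,\ F(0)=1\Big\}.
$$

The minimum is attained because this is a finite-dimensional least squares problem. For uniform $\nu$, (3) gives $K_m=(m+1)^2$.

**Theorem III.9.** *Under the hypotheses of part 2 of Theorem III.6,*

$$
\eta_\nu^*(k,\delta)\to\frac{2}{1+\sqrt{K_m}}.
$$

*Under the hypotheses of part 3, with $w=\nu(\{0\})$,*

$$
\eta_\nu^*(k,\delta)\to\frac{2\sqrt w}{1+\sqrt w}.
$$

*Proof.* Suppose first that $K=K_m<\infty$. On polynomials of degree at most $m$, the functional $F\mapsto F(0)$ has norm $\sqrt K$ in $L^2(\nu)$. It is therefore represented by such a polynomial $L$, with $\int L\,d\nu=1$ and $\int L^2d\nu=L(0)=K$.

The proof of (4), with $L$ in place of $L_m$ and $\sqrt K$ in place of $m+1$, gives

$$
\eta_i\ge\frac{2}{1+\sqrt K}\cdot\frac{1-\sqrt K\,\varepsilon_i}{\sqrt{1+4\delta^2}}.
$$

The first bound in (5) was proved pointwise in $S$, so it still holds. This gives the lower bound in the first claim. If $K=\infty$, that lower bound is trivial.

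For the upper bound, the case $m=0$ follows from independent sensors, since $K_0=1$. Let $m\ge1$, and fix $F$ of degree at most $m$ with $F(0)=1$ and $\int F\,d\nu>0$. Since (6) holds for every $p$, Theorem III.4, padding and (2) give

$$
\limsup\eta_\nu^*\le\frac{\int F^2d\nu}{\int F\,d\nu}\qquad\text{whenever }\delta\to0\text{ and }k\delta^{2m}\to\infty.
$$

If $K<\infty$, take $F=(1+L/\sqrt K)/(1+\sqrt K)$, for which the ratio is $2/(1+\sqrt K)$. If $K=\infty$, a minimizer $\tilde F$ vanishes $\nu$-almost everywhere. Then $F=t+(1-t)\tilde F$ has ratio $t$, and we let $t\downarrow0$.

Under the hypotheses of part 3, this upper bound applies for every fixed $m$. Moreover

$$
w\le\frac1{K_m}\le\int(1-p)^{2m}d\nu\ \longrightarrow\ w\qquad(m\to\infty).
$$

This gives the upper bound in the second claim. For the lower bound we may assume $w>0$. The set $S$ is empty with probability at least $w$, so the first part of the proof of Theorem III.2 applies with $1/k$ replaced by $w$. ∎

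For the Banzhaf value ($p=1/2$) and the leave-one-out score ($p=1$), we have $K_1=\infty$. Their worst-case efficiency drops to zero at the first step. In the regime of part 3, a semivalue keeps a positive guarantee exactly when it reserves a fixed weight for $v(i)$.

## IV. Numerical Results

All numbers below are evaluations of the formulas above, with $A=5$. In every case $P_{e,v}=Q(2.5)=0.0062$.

#### 1) Limiting worst cases

Table I lists the limits in part 2 of Theorem III.6 for $\delta=k^{-\alpha}$. The correlation matrix converges to the identity in spectral norm in every row.

**Table I.** Worst-case performance of the Shapley test as $k\to\infty$.

| Range of $\alpha$ | $m$ | Efficiency | $P_{e,\phi}$ |
|---|---|---|---|
| $\alpha>1/2$ | 0 | 1 | 0.0062 |
| $1/4<\alpha<1/2$ | 1 | 2/3 | 0.0478 |
| $1/6<\alpha<1/4$ | 2 | 1/2 | 0.1056 |
| $1/8<\alpha<1/6$ | 3 | 2/5 | 0.1587 |
| $1/10<\alpha<1/8$ | 4 | 1/3 | 0.2023 |

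#### 2) A network of moderate size

The constant $B$ was not optimized, and the first step is visible in far smaller networks. Take 101 attacked sensors. Let sensor 1 have correlation $0.01$ with each of the others, and let all remaining correlations be zero.

Formula (10) applies with $n=100$ and $c=1$. It gives $\beta=0.5$ and $q=0.335$ for a unit attack, and $\|R\|=0.1$. By (2), $0.665\le\eta_1\le0.677$, so

$$
0.045\le P_{e,\phi}\le0.049.
$$

Thus correlations of one percent make the Shapley test err more than seven times as often as the $v(1)$ test.

## V. Conclusion

For Gaussian sensors under equal constant attacks, the Shapley test asymptotically retains the performance of the single-term test in the worst case exactly when $k\delta^2\to0$. Beyond that range, its worst-case efficiency takes the values $2/(m+2)$, with one step for each factor of $\delta^{-2}$ in the number of attacked sensors. It can be reduced to guessing even when the data are asymptotically indistinguishable from independent data. Among fixed semivalues, only those that reserve weight for $v(i)$ avoid this collapse.

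These are worst-case statements, and for other correlation matrices the Shapley test can be the better test. We have not determined the shape of the transitions, where $k\delta^{2m}$ tends to a constant, or the leading constant when $\delta$ is fixed. Matching guarantees for non-Gaussian noise are also left open.
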